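# Exact Asymptotics of Denoising Autoencoders Beyond Replica Symmetry and Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Zdeborová used the replica-symmetric ansatz to predict the test error of a narrow two-layer denoising autoencoder trained on a Gaussian mixture, when sample size and dimension are proportional. We prove an exact variational formula for this non-convex problem. It holds at every sample complexity, fixed width and positive weight decay, for every bounded continuous activation, and it needs no stability hypothesis. The clusters may be anisotropic and non-Gaussian. Their covariances may be non-commuting random matrices, such as independent Wishart matrices. The earlier prediction is the simplest restriction of our formula. We show that it can give the wrong test error at every sample complexity, and that Gaussian universality can fail.

## Introduction

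A denoising autoencoder (DAE) with a few hidden units and a skip connection is among the simplest networks that learn a non-linear denoiser. Cui and Zdeborová [1, Result II.3] gave formulae for its test error and learnt weights, for Gaussian mixtures with commuting covariances. Their appendix extends the formulae to non-commuting covariances.

That derivation is heuristic, and it assumes replica symmetry (RS) although the risk is not convex. The authors also ask whether the answer is universal beyond Gaussian data, and they leave untied weights open. We determine the true asymptotics of the global minimizers.

### Main contributions

- We prove a variational formula for the training loss, whose minimizers give the test error and the summary statistics of the weights (Theorem II.3). It covers mixtures of linearly mixed non-Gaussian sources. It extends to continuous spectra, to the Wishart mixtures simulated in [1], and to untied weights (Corollaries II.4 and II.5).
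- The RS value is always a lower bound on the training loss. For a single tanh unit and every sample complexity, there are weight decays at which RS gives the wrong training loss and the wrong test error (Proposition III.1).
- Non-Gaussian data add an order parameter, the weight placed on individual sources. It can lower the test error below the Bayes error of Gaussian data with the same mean and covariance (Proposition III.2).

### Related works

*Theory of autoencoders.* The replica analysis was extended to other narrow networks in [2], and to data with structure invisible to PCA in [3]. Rigorous asymptotics are available for linear DAEs [4].

*Non-convex empirical risks.* For single-index losses with Gaussian data, RS formulae have been proved under a replicon condition [5] and at large sample complexity [6]. The Gaussian-mixture formula of [7] requires a convex loss. Universality for delocalized weights is studied in [18].

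*Parisi formulae.* Formulae with broken replica symmetry were predicted for the perceptron in [8]; see [9] for empirical risk minimization. They were recently proved for one spherical weight vector with Gaussian or bi-orthogonally invariant patterns [10]. Reference [11] gives a Hamilton–Jacobi approach and lists other proofs. These are the closest results to ours. They do not cover the DAE, which has several weight vectors, two correlated inputs per sample, and a different covariance in each cluster.

Our proof uses Guerra's interpolation [13], the idea behind the Aizenman–Sims–Starr bound [14], and Panchenko's synchronization [15, 16], applied jointly with a cascade as in [17]. Convexity of the spherical term is central to [11, 12], and Lemma A.3 is a matrix counterpart. We obtain both bounds by comparison with *random linear constraints*, which avoids a cavity computation in the coordinates. Non-Gaussian sources are handled by Lindeberg's method and the standard splitting of a vector into large and small entries.

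## I. Setting

**Data model.** There are $D\ge d$ sources. Source $i$ has a type $s(i)\in\{1,\dots,S\}$, and $d_s$ sources have type $s$. To generate a sample, draw a cluster $k\le K$ with probability $\rho_k$, then independent $\zeta_i\sim P_{k,s(i)}$ and $\xi\sim\mathcal N(0,I_d)$, and set
$$\bar x=\bar\mu_k+\zeta,\qquad x=F\bar x,\qquad \tilde x=\sqrt{1-\Delta}\,x+\sqrt\Delta\,\xi .\tag{1}$$
The law $P_{k,s}$ is centered with variance $\gamma_{k,s}\ge0$. The matrix $F\in\mathbb R^{d\times D}$ is drawn once, uniformly subject to $FF^\top=I_d$. Cluster $k$ thus has mean $\mu_k=F\bar\mu_k$ and covariance $\Sigma_k=F\operatorname{diag}(\gamma_{k,s(i)})F^\top$.

For $D=d$, the rotation $F$ is immaterial, and Gaussian sources give commuting mixtures as in [1]. For $D>d$, the $\Sigma_k$ do not commute in general.

**DAE model.** For $b\in\mathbb R$ and $w\in\mathbb R^{p\times d}$, let
$$f_{b,w}(\tilde x)=b\tilde x+\frac{w^\top}{\sqrt d}\,\sigma\Big(\frac{w\tilde x}{\sqrt d}\Big),\qquad 
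\hat{\mathcal R}(b,w)=\frac12\sum_{\mu=1}^n\|x^\mu-f_{b,w}(\tilde x^\mu)\|^2+\frac\lambda2\|w\|_F^2 .$$
The factor $1/2$ follows the replica computation in [1, Appendix A]. Let $(\hat b,\hat w)$ be any global minimizer and $\hat f$ the resulting network. Let $\hat c$ minimize $\hat{\mathcal R}(\cdot,0)$, and let $\hat r(\tilde x)=\hat c\tilde x$.

**Learning metrics.** We write $\mathrm{mse}_f=\mathbb E\|x-f(\tilde x)\|^2$, conditionally on $F$ and the training set, and $\mathrm{mse}_\circ=\min_b\mathbb E\|x-b\tilde x\|^2$. We study
$$\hat T=\Big(\frac{\hat w\hat w^\top}d,\ \Big(\frac{\hat w\Sigma_k\hat w^\top}d\Big)_k,\ \Big(\frac{\hat w\mu_k}{\sqrt d}\Big)_k,\ \mathrm{mse}_{\hat f}-\mathrm{mse}_{\hat r}\Big),$$
which also determines the cosine similarities considered in [1].

**High-dimensional limit.** We take $n/d\to\alpha>0$ and $d_s/d\to\nu_s>0$, with $p,K,S,\rho$ and the laws $P_{k,s}$ fixed. Put $\kappa=\sum_s\nu_s$. If $\kappa=1$, we take $D=d$.

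## II. Asymptotic formulae for DAEs

**Assumption II.1.** The laws $P_{k,s}$ are sub-Gaussian. The means satisfy $\max_{k,i}|\bar\mu_{k,i}|\to0$ and $\sum_{i:s(i)=s}\bar\mu_{k,i}\bar\mu_{k',i}\to(\Gamma_s)_{kk'}$.

**Assumption II.2.** The activation $\sigma$ is bounded and continuous, $\lambda>0$, and $0<\Delta\le1$.

Set
$$t_k=\kappa^{-1}\sum_s\nu_s\gamma_{k,s},\qquad \bar t=\sum_k\rho_kt_k,\qquad v=(1-\Delta)\bar t+\Delta,\qquad b_\infty=\frac{\sqrt{1-\Delta}\,\bar t}{v}.$$
Here $t_k$ is the limit of $\operatorname{Tr}\Sigma_k/d$. For $z=(z^1,z^2)\in\mathbb R^{2p}$, define
$$\ell(z;q)=\tfrac12\sigma(h)^\top q\,\sigma(h)-\sigma(h)^\top(z^1-b_\infty h),\qquad h=\sqrt{1-\Delta}\,z^1+\sqrt\Delta\,z^2 .\tag{2}$$

A *tuple* is a list $A=(A_s)_{s\le S}$ of positive semidefinite $p\times p$ matrices. With $\gamma_{0,s}=1$, put
$$\Pi_k(A)=\sum_s\gamma_{k,s}A_s,\qquad \Omega_k(A)=\operatorname{diag}\big(\Pi_k(A),\Pi_0(A)\big).$$
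The symbol $Z_k(A)$ denotes a fresh $\mathcal N(0,\Omega_k(A))$ vector.

A *state* $\omega$ describes the weights through three components:

- a finite list of *atoms* $(s_j,a_j)_{j\le J}$, where $a_j\in\mathbb R^p$ is the weight on one source of type $s_j$;
- matrices $B_s\in\mathbb R^{p\times K}$ with rows in the range of $\Gamma_s$, giving the weight along the means;
- a tuple $Q$, giving the Gram matrices of the remaining weight.

Let $q_k=\sum_j\gamma_{k,s_j}a_ja_j^\top+\Pi_k(BB^\top+Q)$ and $q=q_0$. Let $m_k$ be the $k$-th column of $\sum_sB_s\Gamma_s^{1/2}$. Draw $k\sim\rho$, then independent $\zeta_j\sim P_{k,s_j}$ and $\xi_j\sim\mathcal N(0,1)$, and put
$$\theta=(m_k,0)+\sum_j(a_j\zeta_j,a_j\xi_j)+Z_k(BB^\top),\qquad e(\omega)=2\,\mathbb E\,\ell\big(\theta+Z_k(Q);q\big).\tag{3}$$
Write $T(\omega)=(q,(q_k)_k,(m_k)_k,e(\omega))$.

A *scheme* for $Q$ consists of numbers $0<y_1<\dots<y_L$, tuples $\Lambda_1,\dots,\Lambda_L$ summing to $Q$, and a positive definite tuple $\chi_L$. Put $\chi_{l-1}=\chi_l+y_l\Lambda_l$ and $\bar\chi_l=\Pi_0(\chi_l)$, and define
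$$\mathcal S_s=\sum_{l=1}^L\frac1{2y_l}\log\frac{\det\chi_{l-1,s}}{\det\chi_{l,s}},\qquad 
\bar{\mathcal S}=\sum_{l=1}^L\frac1{2y_l}\log\frac{\det\bar\chi_{l-1}}{\det\bar\chi_l}+\frac12\operatorname{Tr}\big[\bar\chi_0^{-1}(q-\Pi_0(Q))\big].$$
For each cluster $k$, define recursively
$$f_L(z)=\inf_{x\in\mathbb R^{2p}}\Big\{\ell\big(z+\Omega_k(\chi_L)^{1/2}x;q\big)+\tfrac12|x|^2\Big\},\qquad 
f_{l-1}(z)=-\frac1{y_l}\log\mathbb E\,e^{-y_lf_l(z+Z_k(\Lambda_l))}.$$
Finally, let
$$\Phi(\omega)=\frac\lambda2\operatorname{Tr}q+\sup_{\text{schemes}}\Big\{\alpha\,\mathbb Ef_0(\theta)-\sum_s\nu_s\mathcal S_s+(\kappa-1)\bar{\mathcal S}\Big\},\qquad E=\inf_\omega\Phi(\omega).\tag{4}$$
The value $\Phi=+\infty$ is allowed. Let $\mathcal K_\eta$ be the closure of $\{T(\omega):\Phi(\omega)\le E+\eta\}$, and let $\mathcal K=\bigcap_{\eta>0}\mathcal K_\eta$.

**Theorem II.3 (Exact asymptotics for DAEs).** *Under Assumptions II.1 and II.2, $E$ is finite, $\mathcal K$ is non-empty and compact, and the following hold.*

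1. *(Training loss.) $\big(\hat{\mathcal R}(\hat b,\hat w)-\hat{\mathcal R}(\hat c,0)\big)/d\to E$ in probability.*
2. *(Test error and weights.) $\operatorname{dist}(\hat T,\mathcal K)\to0$ in probability.*
3. *(Skip connection.) $\hat b-\hat c=O_P(1/d)$ and $\hat c\to b_\infty$ in probability. With $Z$ standard normal,*
$$\mathrm{mse}_{\hat r}-\mathrm{mse}_\circ\ \xrightarrow{\ \rm law\ }\ \frac{(1-\Delta)\Delta^2}{\alpha v^3}\sum_k\rho_k(t_k-\bar t)^2\;Z^2 .$$

*For Gaussian sources, one may restrict throughout to states without atoms.*

Any coordinate of $\hat T$ that is constant on $\mathcal K$ therefore converges. In particular, the test error, which can be of order $d$, is described to precision $o(1)$. Part 3 shows that it has fluctuations of order one when $\Delta<1$ and the clusters have different $t_k$. The proof is in Appendices A and B.

**Corollary II.4 (Gaussian mixtures).** *Consider a Gaussian mixture of either of the following kinds.*

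*(a) The $\Sigma_k$ commute. In a common eigenbasis, the joint empirical law of their eigenvalues and of the coordinates of $(\sqrt d\,\mu_k)_k$ converges, together with its second moments. The eigenvalue $K$-tuples approach the support of their limit law uniformly, and this support is compact.*

*(b) $\Sigma_k=c_kG_kG_k^\top/d_k$, with independent standard Gaussian $G_k\in\mathbb R^{d\times d_k}$ and $d_k/d$ converging in $(0,\infty)$. The means are independent of the $G_k$, and their Gram matrix has a deterministic limit.*

*There is an explicit sequence of models (1), with functionals $\Phi_j$ and statistics $T_j$, such that parts 1–3 hold with $E=\lim_j(\inf_\omega\Phi_j)$. Here $\mathcal K$ consists of the accumulation points of $T_j(\omega_j)$ over sequences with $\Phi_j(\omega_j)\to E$.*

**Corollary II.5 (Other architectures).** *For an untied encoder $w_1$ and decoder $w_2$, both with weight decay $\lambda$, the theorem holds for the stacked $2p\times d$ matrix, with*
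$$\ell=\tfrac12\sigma(h_1)^\top q_{22}\,\sigma(h_1)-\sigma(h_1)^\top(z^1_2-b_\infty h_2).$$
*Without a skip connection, parts 1 and 2 hold with $\hat b=\hat c=b_\infty=0$, and $\Delta=0$ is allowed.*

**The replica-symmetric formula.** Take Gaussian sources, $\kappa=1$, no atoms, $L=1$ and $y_1\downarrow0$. Then (4) gives
$$\Phi\ \ge\ \Phi_{\rm RS}:=\frac\lambda2\operatorname{Tr}q+\sup_\chi\Big\{\alpha\,\mathbb Ef_L\big(\theta+Z_k(Q)\big)-\frac12\sum_s\nu_s\operatorname{Tr}(\chi_s^{-1}Q_s)\Big\}.\tag{5}$$
The first term in braces depends only on the $m_k$ and on $q_k$, $V_k=\Pi_k(\chi)$ for $0\le k\le K$. Call its respective gradients $-\hat m_k$, $\hat V_k/2$ and $-\hat q_k/2$, and put $A_s=\lambda I+\sum_{k\ge0}\gamma_{k,s}\hat V_k$. Stationarity in $(Q,\chi,B)$ reads
$$\chi_s=\nu_sA_s^{-1},\qquad Q_s=\nu_sA_s^{-1}\Big(\sum_{k\ge0}\gamma_{k,s}\hat q_k\Big)A_s^{-1},\qquad B_s=A_s^{-1}(\hat m_1,\dots,\hat m_K)\,\Gamma_s^{1/2}.$$
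Summing over types gives the self-consistent equations of [1, Result II.3], with matrix products in symmetric order. The quantity $e(\omega)$ is their expression for the excess test error.

## III. The role of replica symmetry and of Gaussianity

Formula (4) enlarges (5) by general schemes and by atoms. Both are needed, already for $K=S=\kappa=p=1$, zero mean and $\sigma=\tanh$. We make these choices in this section.

**Proposition III.1 (Failure of replica symmetry).** *Let $x\sim\mathcal N(0,I_d)$, and fix any $\alpha>0$ and $\Delta\in(0,1]$. Then $E>\inf\Phi_{\rm RS}$ for all $0<\lambda<2\sqrt{\alpha\Delta}$. For a set of $\lambda$ of positive Lebesgue measure, $\mathrm{mse}_{\hat f}-\mathrm{mse}_\circ$ converges to a limit strictly below the value given by minimizing $\Phi_{\rm RS}$.*

For states without atoms, $\Phi$ depends on the source laws only through their variances. Hence $E$ never exceeds its value for the matching Gaussian mixture, and the two agree exactly when atoms do not lower the infimum.

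**Proposition III.2 (Failure of Gaussian universality).** *There are $\Delta\in(0,1)$ and $c,c_0,\lambda_0>0$ with the following property. For sources uniform on $\{\pm c\}$, all large $\alpha$, and $\lambda=\lambda_0\alpha$,*
$$\mathbb P\big(\mathrm{mse}_{\hat f}\le\mathrm{mse}_\circ-c_0\big)\to1 .$$
*For Gaussian data with the same mean and covariance, every denoiser has error at least $\mathrm{mse}_\circ$.*

## Conclusion

Formula (4) describes the global minimizers of the DAE risk at every sample complexity. It contains the prediction of [1] as a restriction, and corrects it where replica symmetry or Gaussian universality fails.

Some cases remain open. We do not treat unbounded activations, spectral outliers, or arbitrary deterministic non-commuting covariances, for which [1] also gives predictions. We do not prove that the test error is always constant on $\mathcal K$. We also make no claim that gradient methods find the global minimizers.

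## Appendix A. Ground state at fixed Gram matrices

Apart from tuples, schemes and $\mathcal S_s$, notation in this appendix is local.

### 1. Statement

Fix a tuple $Q$ and dimensions with $d_s/d\to\nu_s>0$. Let
$$\mathcal X=\{u=(u_s)_s:\ u_s\in\mathbb R^{p\times d_s},\ u_su_s^\top=Q_s\},$$
with rotation-invariant probability measure $du$.

A *pattern* consists of a label $\theta$, in a closed subset of a Euclidean space, and independent standard Gaussian vectors $g_{s,1},g_{s,2}\in\mathbb R^{d_s}$. Its field is $z(u)=(u_sg_{s,t})_{s,t}$. A *system* is a finite list of families of independent patterns. Family $j$ has $\alpha_jd+o(d)$ members, a fixed sub-Gaussian label law, and a continuous potential $U_j$. The Hamiltonian $H(u)$ is the sum of $U_j(\theta,z(u))$ over all patterns.

We require of each potential that, for every $\varepsilon>0$,
$$-C(1+|\theta|^2+|z|^2)\le U(\theta,z)\le C(1+|\theta|+|z|),\tag{A1}$$
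$$|U(\theta,z)-U(\theta,z')|\le\varepsilon(1+|\theta|^2+|z|^2)+C_\varepsilon|z-z'|^2 .\tag{A2}$$
Negative semidefinite quadratic forms qualify. So do continuous functions of linear growth, by uniform continuity on compact sets.

Let $Z(A)$ have independent components $z_{s,t}\sim\mathcal N(0,A_s)$, and let tuples act on fields block-diagonally. For a scheme, put
$$F_L(z)=\sup_x\big\{U(\theta,z+x)-\tfrac12x^\top\chi_L^{-1}x\big\},\qquad F_{l-1}(z)=y_l^{-1}\log\mathbb E\,e^{y_lF_l(z+Z(\Lambda_l))}.$$
Let $\mathcal V=\sum_j\alpha_j\,\mathbb E_\theta F_0(0)$, where the $j$-th term uses $U_j$.

**Theorem A.1.** $\displaystyle\lim_{d\to\infty}\frac1d\,\mathbb E\max_{\mathcal X}H=\mathcal P:=\inf_{\text{schemes}}\Big\{\mathcal V+\sum_s\nu_s\mathcal S_s\Big\}$.

By (A2) and Gaussian operator-norm bounds, for $u,u'$ in a bounded set,
$$|H(u)-H(u')|\le(\varepsilon+C_\varepsilon\|u-u'\|^2)\,\Xi,\qquad \mathbb E\,\Xi=O(d).\tag{A3}$$
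The space $\mathcal X$ is covered by $e^{C_\delta d}$ balls of radius $\delta$, all of equal measure. Consequently
$$0\le\mathbb E\max H-\beta^{-1}\mathbb E\log\int e^{\beta H}du\le o_\beta(1)\,d,\tag{A4}$$
where $o_\beta(1)\to0$ as $\beta\to\infty$, uniformly in $d$ and in bounded $Q$.

### 2. A comparison lemma

A *path* on a grid $0=\zeta_0<\zeta_1<\dots<\zeta_{L+1}=1$ is a step function $\pi$, equal to a tuple $\pi_l$ on $[\zeta_l,\zeta_{l+1})$, with $0=\pi_0\preceq\dots\preceq\pi_L\preceq\pi_{L+1}:=Q$. For a system $\mathsf A$, let $V_{\mathsf A}(\pi)=\sum_j\alpha_j\mathbb E_\theta X_0(0)$, where
$$X_{L+1}=U_j(\theta,\cdot),\qquad X_{l-1}(z)=\zeta_l^{-1}\log\mathbb E\,e^{\zeta_lX_l(z+Z(\pi_l-\pi_{l-1}))}.$$

Fix one grid and tuples $0=h_0\preceq\dots\preceq h_L$, also viewed as a step function $h$. Let $(v_\gamma)_{\gamma\in\mathbb N^L}$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_L$. Write $\gamma\wedge\gamma'$ for the depth of the last common ancestor.

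Take independent centered Gaussian processes $Y_{s,i}(\gamma)\in\mathbb R^p$ with covariance $h_{\gamma\wedge\gamma',s}$. Put $Y(u,\gamma)=\sum_{s,i}\sqrt{d_s}\,u_{s,i}\cdot Y_{s,i}(\gamma)$, where $u_{s,i}$ is a column of $u_s$. For a finite non-zero measure $P$ on $\mathcal X$, set
$$\mathbb F(\mathsf A,h)=\frac1d\,\mathbb E\log\sum_\gamma v_\gamma\int e^{H_{\mathsf A}(u)+Y(u,\gamma)}P(du).$$

**Lemma A.2.** *For two systems with continuous potentials satisfying (A1),*
$$\limsup_d\,\sup_P\big[\mathbb F(\mathsf A,0)-\mathbb F(\mathsf B,h)\big]\le\sup_\pi\Big\{V_{\mathsf A}(\pi)-V_{\mathsf B}(\pi)-\frac12\sum_s\nu_s\Big(\operatorname{Tr}h_{L,s}Q_s-\int_0^1\operatorname{Tr}h_s\pi_s\Big)\Big\},$$
*where $\pi$ ranges over paths on all grids.*

We use three published facts.

**(F1)** [15, §2.3; 17, §2]. Place independent marks on the non-root vertices of the tree, identically distributed at each depth. Let $X(\gamma)$ be a fixed function of the marks along $\gamma$, with $\mathbb Ee^{\zeta_LX}<\infty$. The mean of $\log\sum v_\gamma e^{X(\gamma)}$ is obtained by applying $\zeta_l^{-1}\log\mathbb E\exp(\zeta_l\,\cdot)$ at depths $l=L,\dots,1$. Its variance is bounded in terms of the grid alone. For two leaves drawn with weights proportional to $v_\gamma e^{X(\gamma)}$, the averaged probability that $\gamma\wedge\gamma'=l$ is $\zeta_{l+1}-\zeta_l$.

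**(F2)** [15, Theorem 3.2; 16, §5]. Suppose each configuration carries finitely many vectors with a fixed Gram matrix, and let $R_{ab}$ be the matrix of inner products between replicas $a$ and $b$. There is a Gaussian perturbation of variance $O(d^{2/3})$, depending on auxiliary random coefficients $\mathbf x$, with the following property. If the log-partition function has variance $O(d)$ uniformly in $\mathbf x$, then the errors in the matrix Ghirlanda–Guerra identities tend to zero on average over $\mathbf x$. The covariance of the perturbation is a positive combination of products of terms $c^\top R_{ab}^{\circ m}c$, where $\circ m$ denotes an entrywise power.

**(F3)** [16, §5; 15, §2.4]. A limiting overlap array satisfying these identities obeys $R_{ab}=\Psi(\operatorname{Tr}R_{ab})$. The map $\Psi$ is continuous and non-decreasing, with symmetric positive semidefinite values. The off-diagonal array of traces is the limit in law of cascade overlap arrays, along any finitely supported approximations of the law of $\operatorname{Tr}R_{12}$.

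*Proof of Lemma A.2.* Fix any sequence of measures $P$. For a random probability measure $\langle\cdot\rangle$ independent of a fresh pattern, (A1) and Jensen's inequality bound $\log\langle e^U\rangle$ in $L^2$ by a constant. We may therefore make all pattern counts Poisson, at a cost $o(1)$.

*Interpolation.* At time $t\in[0,1]$, use the families of $\mathsf A$ with intensities $t\alpha_jd$, those of $\mathsf B$ with intensities $(1-t)\alpha_jd$, and the field $\sqrt{1-t}\,Y$. Add the perturbation (F2) for the overlap
$$R_{ab}=\operatorname{diag}\big((u_s^au_s^{b\top})_s,\ \gamma^a\wedge\gamma^b/L\big).$$
It changes the free energy by $O(d^{-1/3})$. Its covariance expands as $\sum_m(\gamma\wedge\gamma'/L)^m\mathsf K_m(u,u')$ with positive semidefinite kernels $\mathsf K_m$. It can thus be realized by a root process and independent marks on the tree, and (F1) applies conditionally on the patterns and the root process.

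The log-partition function has variance $O(d)$. The cascade and its marks contribute $O(1)$ by (F1). The root process contributes $O(d^{2/3})$ by Gaussian concentration. The patterns contribute $O(d)$ by the Poisson Poincaré inequality and the $L^2$ bound above. Hence (F2) applies.

Let $\psi(t)$ be the interpolating free energy. Poisson differentiation and Gaussian integration by parts give
$$\psi'(t)=\Big(\sum_{j\in\mathsf A}-\sum_{j\in\mathsf B}\Big)\alpha_j\,\mathbb E\log\langle e^{U_j}\rangle-\frac12\sum_s\frac{d_s}d\Big(\operatorname{Tr}h_{L,s}Q_s-\mathbb E\big\langle\operatorname{Tr}h_{\gamma^1\wedge\gamma^2,s}\,u^1_su_s^{2\top}\big\rangle\Big).$$
This is uniformly bounded. By Fatou's lemma, it suffices to bound $\limsup_d\mathbb E_{\mathbf x}\psi'(t)$ for each fixed $t$.

Suppose that it exceeds the claimed supremum. Along a subsequence, we can then choose $\mathbf x$ so that $\psi'(t)$ exceeds the supremum by a fixed amount, all errors in (F2) tend to zero, and the overlap array converges in law.

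*The field term.* Compose $\Psi$ with the quantile function of $\operatorname{Tr}R_{12}$, and call the first $S$ blocks $\pi^*$. This function is non-decreasing. It is bounded by $Q$, because each two-replica Gram matrix is positive semidefinite.

The last block is also non-decreasing and has the law given in (F1). It therefore equals $l/L$ almost everywhere on $[\zeta_l,\zeta_{l+1})$. Thus the last Gibbs average in $\psi'(t)$ tends to $\int\operatorname{Tr}h_s\pi_s^*$.

*The pattern terms.* Let $A=\langle e^U\rangle$, and let $A_m$ be the average of $e^U$ over $m$ replicas. Then $\mathbb E|A-A_m|^2\le C/m$, and both logarithms are bounded in $L^2$. Hence $\mathbb E|\log A-\log A_m|\to0$, uniformly over the Gibbs measure. Moreover, $\mathbb E\log A_m$ is the mean of a bounded continuous function of the overlaps of $m$ replicas.

The same estimates hold for the cascade of a path $\pi$, with an independent $Z(Q-\pi_L)$ added to the field of each replica. In that case (F1) gives $\mathbb E\log A=\mathbb E_\theta X_0(0)$.

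Now approximate $\pi^*$ by paths $\pi^{(i)}$, discretizing the trace and setting it to zero on a shrinking initial interval. By (F3), the pattern terms converge to $\lim_i(V_{\mathsf A}-V_{\mathsf B})(\pi^{(i)})$. Also $\int\operatorname{Tr}h_s\pi_s^{(i)}\to\int\operatorname{Tr}h_s\pi_s^*$. The limit of $\psi'(t)$ is thus at most the supremum, a contradiction. ∎

### 3. Random linear constraints

For $Z\sim\mathcal N(0,\Lambda)$ and $N\succ0$, Gaussian integration gives
$$-\frac1y\log\mathbb E\,e^{-\frac y2(z+Z)^\top N^{-1}(z+Z)}=\frac12z^\top(N+y\Lambda)^{-1}z+\frac1{2y}\log\frac{\det(N+y\Lambda)}{\det N}.\tag{A5}$$
A *constraint* of type $s$ is a pattern with potential $-|z_{s,1}|^2/2\eta$. Dropping the index $s$, its functional at unit density is therefore
$$W(\pi)=-\sum_{l=1}^{L+1}\frac1{2\zeta_l}\log\frac{\det N_{l-1}}{\det N_l},\qquad N_{L+1}=\eta I,\quad N_{l-1}=N_l+\zeta_l(\pi_l-\pi_{l-1}).$$

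**Lemma A.3.** *Fix a path $\bar\pi$ with matrices $N_l$, and put $h_l=\sum_{i=1}^l(N_i^{-1}-N_{i-1}^{-1})/\zeta_i$. Then $h$ is non-decreasing, and every path $\pi$ satisfies*
$$W(\pi)-\frac12\Big(\operatorname{Tr}h_LQ-\int\operatorname{Tr}h\pi\Big)\le W(\bar\pi)-\frac12\operatorname{Tr}N_L^{-1}\bar\pi_L+\frac\eta2\operatorname{Tr}h_L .$$

*Proof.* Monotonicity follows from $N_l\preceq N_{l-1}$. Inserting zero increments changes neither $W$ nor the function $h$, so we may use a common grid.

Put $c_l=\zeta_l^{-1}-\zeta_{l+1}^{-1}>0$. For any path,
$$-2W=\zeta_1^{-1}\log\det N_0-\sum_{l=1}^Lc_l\log\det N_l-p\log\eta,\qquad \zeta_1^{-1}N_0=Q+\eta I+\sum_{l=1}^Lc_lN_l .$$
Write $\|X\|_N^2=\operatorname{Tr}[(N^{-1}X)^2]$. Along a segment of paths, the second derivative of $-2W$ is
$$\sum_lc_l\|\dot N_l\|^2_{N_l}-\zeta_1^{-1}\|\dot N_0\|^2_{N_0}.$$
Since $N_l\preceq N_0$, we have $\|\cdot\|_{N_l}\ge\|\cdot\|_{N_0}$. Also $\dot N_0=\sum_l\zeta_1c_l\dot N_l$ with $\sum_l\zeta_1c_l\le1$. By Jensen's inequality the second derivative is non-negative, so $W$ is concave.

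Direct differentiation at $\bar\pi$ gives $\partial W/\partial\pi_l=-\frac12(\zeta_{l+1}-\zeta_l)h_l$. The left side of the claim is therefore maximal at $\bar\pi$.

To evaluate it, note that $\operatorname{Tr}N_{l-1}^{-1}(\bar\pi_l-\bar\pi_{l-1})=\operatorname{Tr}(h_l-h_{l-1})N_l$. It follows that $\zeta_l\operatorname{Tr}(h_l\bar\pi_l-h_{l-1}\bar\pi_{l-1})$ is the $l$-th increment of $\operatorname{Tr}(N_l^{-1}\bar\pi_l-h_lN_l)$. Summing over $l\le L$ gives
$$\operatorname{Tr}h_L\bar\pi_L-\int\operatorname{Tr}h\bar\pi=\operatorname{Tr}(N_L^{-1}\bar\pi_L-h_LN_L).$$
Now use $N_L=\eta I+Q-\bar\pi_L$. ∎

### 4. Lower bound in Theorem A.1

We compare the patterns with a system of constraints that can barely be satisfied. Let $U^\varepsilon(\theta,z)=\sup_x\{U(\theta,z+x)-|x|^2/2\varepsilon\}$. This function is continuous and satisfies (A1). By (A2), replacing $U$ with $U^\varepsilon$ raises $\mathbb E\max H/d$ by $o_\varepsilon(1)$ as $\varepsilon\downarrow0$.

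Let $\mathsf B$ be the given system with potentials $\beta U^\varepsilon$. Let $\mathsf A$ consist of $d_s-p$ constraints of each type $s$, with $\eta=\varepsilon/\beta$. Take $P=du$ and $h=0$.

A path defines a scheme with $L+1$ levels by $y_l=\beta\zeta_l$, $\Lambda_l=\pi_l-\pi_{l-1}$ and $\chi_{L+1}=\varepsilon I$. For this scheme, $V_{\mathsf B}=\beta\mathcal V$ and $V_{\mathsf A}=-\beta\sum_s\nu_s\mathcal S_s$. Lemma A.2 gives
$$\mathbb F(\mathsf B,0)\ge\mathbb F(\mathsf A,0)+\beta\mathcal P-o(1).$$
The constraints of each type have a common kernel of dimension at least $p$, so $\max H_{\mathsf A}=0$. By (A4), $\mathbb F(\mathsf A,0)/\beta\ge-o_\beta(1)$. On the other hand, $\mathbb F(\mathsf B,0)/\beta\le\mathbb E\max H/d+o_\varepsilon(1)$.

Letting $d\to\infty$, then $\beta\to\infty$, then $\varepsilon\to0$ proves $\liminf\mathbb E\max H/d\ge\mathcal P$.

### 5. Upper bound in Theorem A.1

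Fix a scheme and a large integer $M$, and put $\tau=1-1/M$.

*Step 1: a separable objective on a random subspace.* Complete the vectors $g_{s,t}$ of all patterns to the rows of a standard Gaussian matrix $G_s\in\mathbb R^{Md_s\times d_s}$. The map $u_s\mapsto u'_s=u_s(G_s^\top G_s)^{-1/2}G_s^\top$ preserves Gram matrices.

Put $x_{s,i}=\sqrt{Md_s}\,u'_{s,i}$. Define $H'(u')$ by replacing each field $u_sg_{s,t}$ in $H$ with the $x_{s,i}$ of the corresponding row. Then
$$H'(u')=H\big((u_s(G_s^\top G_s/Md_s)^{-1/2})_s\big).$$
Outside an exponentially unlikely event, $\|G_s^\top G_s/Md_s-I\|_{\rm op}\le CM^{-1/2}$. Both maxima are $O(d)$ in $L^2$, so by (A3) their expectations differ by $o_M(1)d+o(d)$.

The column space of $G_s$ has the law of the kernel of $(M-1)d_s$ Gaussian vectors. We relax membership in this kernel to a penalty $|z_{s,1}|^2/2\varepsilon$ per vector, where $\varepsilon I\prec\chi_L$. This can only raise the maximum.

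Next replace $Q$ by $Q^\beta=Q+(\chi_L-\varepsilon I)/\beta$. The estimates (A3) and (A4) also hold for the enlarged problem, with constants depending on $M$ and $\varepsilon$. They give
$$\frac1d\,\mathbb E\max H\le\frac1\beta\,\mathbb E_\theta\,\mathbb F(\mathsf A,0)+o_M(1)+o_\beta(1)+o(1).\tag{A6}$$
Here the dimensions are $Md_s$, the Gram tuple is $Q^\beta$, and $P=e^{\beta H'}du'$. The system $\mathsf A$ has $(M-1)d_s$ constraints of type $s$, with $\eta=\varepsilon/\beta$.

*Step 2: replacing constraints by a field.* For $\beta>y_L$, take $\zeta_l=y_l/\beta$ and $\bar\pi_l=\Lambda_1+\dots+\Lambda_l$. Then $N_l=\chi_l/\beta$ for $l\le L$, and $W_s(\bar\pi)\le-\beta\mathcal S_s$. The function $h$ of Lemma A.3 equals $\beta^2\hat h$, where $\hat h_l-\hat h_{l-1}=(\chi_l^{-1}-\chi_{l-1}^{-1})/y_l$.

Apply Lemma A.2 with $\mathsf B$ empty and field $\tau h$. Since $M\tau=M-1$, Lemma A.3 gives
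$$\frac{\mathbb F(\mathsf A,0)}\beta\le\frac{\mathbb F(\emptyset,\tau h)}\beta-(M-1)\sum_s\nu_s\Big[\mathcal S_s+\frac12\operatorname{Tr}\chi_{L,s}^{-1}Q_s-\frac\varepsilon2\operatorname{Tr}\hat h_{L,s}\Big]+o(1),\tag{A7}$$
uniformly in the labels.

*Step 3: decoupling.* Put $\chi'_l=\chi_l/\tau$ and $\Lambda'_l=\Lambda_l/\tau$. Let $F'_l$ and $\mathcal V_\tau$ be computed from these. Write the field as $\beta\sum x_{s,i}\cdot Y_{s,i}$, so that the increments of $Y_{s,i}$ now have covariance $(\chi_l'^{-1}-\chi_{l-1}'^{-1})/y_l$.

On the configuration space,
$$\sum_ix_{s,i}^\top\chi_{L,s}'^{-1}x_{s,i}=(M-1)d_s\operatorname{Tr}\chi_{L,s}^{-1}Q_s^\beta .$$
Add and subtract half of this quantity, then bound the integral by the supremum over unconstrained $x$. The supremum splits into independent blocks. A coordinate used by no pattern contributes $\frac12Y^\top\chi'_LY$. The coordinates of one pattern contribute $\frac12Y^\top\chi'_LY+F'_L(\chi'_LY)$.

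Let $Y'$ be $Y$ plus its level-$l$ increment. Under the tilt $\exp(\frac{y_l}2Y'^\top\chi'_lY')$, the vector $\chi'_lY'$ is Gaussian with mean $\chi'_{l-1}Y$ and covariance $\Lambda'_l$. Completing the square gives
$$\frac1{y_l}\log\mathbb E\,e^{y_l[\frac12Y'^\top\chi'_lY'+F'_l(\chi'_lY')]}=\frac12Y^\top\chi'_{l-1}Y+F'_{l-1}(\chi'_{l-1}Y)+\frac1{2y_l}\log\frac{\det\chi'_{l-1}}{\det\chi'_l},$$
with determinants taken over the block. The same identity holds without the terms $F'$.

Given the labels, each block is bounded below. The recursion in (F1) therefore applies, by truncation from above and monotone convergence. Each coordinate of type $s$ contributes $\mathcal S_s$, and each pattern contributes a further $F'_0(0)$. Hence
$$\frac{\mathbb E_\theta\mathbb F(\emptyset,\tau h)}\beta\le\mathcal V_\tau+\sum_s\nu_s\Big[M\mathcal S_s+\frac{M-1}2\operatorname{Tr}\chi_{L,s}^{-1}Q^\beta_s\Big]+o(1).\tag{A8}$$

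Combine (A6)–(A8), and let $d\to\infty$, $\beta\to\infty$, $\varepsilon\to0$ and $M\to\infty$, in this order. By (A1) and dominated convergence, $\mathcal V_\tau\to\mathcal V$. We obtain $\limsup\mathbb E\max H/d\le\mathcal V+\sum_s\nu_s\mathcal S_s$, which proves Theorem A.1. ∎

## Appendix B. Proof of Theorem II.3

### 1. Eliminating the skip connection

Write $\xi=F\bar\xi$ with $\bar\xi\sim\mathcal N(0,I_D)$, and put $u=wF/\sqrt d$. Then $u$ ranges over the space $\mathcal W$ of $p\times D$ matrices whose rows lie in the row space of $F$. Define
$$\mathcal L(u)=\frac1d\sum_\mu\ell(u\bar x^\mu,u\bar\xi^\mu;uu^\top)+\frac\lambda2\|u\|^2 .$$
Let $T(u)$ consist of the first three entries of $\hat T$, evaluated at $w$, and of $e(u)=2\mathbb E\ell(u\bar x,u\bar\xi;uu^\top)$.

Expanding the square gives
$$\hat{\mathcal R}(b,w)-\hat{\mathcal R}(\hat c,0)=\tfrac12A(b-\hat c)^2+(b-b_\infty)N(u)+d\,\mathcal L(u),$$
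where $A=\sum_\mu\|\tilde x^\mu\|^2=(\alpha v+o_P(1))d^2$ and $N(u)=\sum_\mu\sigma(h^\mu)^\top h^\mu$.

The matrices formed by the $\bar x^\mu$ and by the $\bar\xi^\mu$ have operator norms $O(\sqrt d)$, both in $L^2$ and outside an event of probability $e^{-cd}$. We work outside such events. By Cauchy–Schwarz,
$$|N(u)|\le Cd\|u\|,\qquad \mathcal L(u)\ge\tfrac\lambda2\|u\|^2-C\|u\|.\tag{B1}$$

Let $b_d$ attain $\mathrm{mse}_\circ$. Then $b_d\to b_\infty$ in probability, and
$$\hat c-b_d=A^{-1}\sum_\mu\langle x^\mu-b_d\tilde x^\mu,\tilde x^\mu\rangle .$$
Given $F$, the summands divided by $d$ are independent and centered, with bounded fourth moments. On cluster $k$ they equal $\Delta\sqrt{1-\Delta}\,(t_k-\bar t)/v$, up to an error vanishing in $L^2$. By Lyapunov's theorem,
$$\sqrt n\,(\hat c-b_d)\to\mathcal N\Big(0,\ (1-\Delta)\Delta^2v^{-4}\sum_k\rho_k(t_k-\bar t)^2\Big).$$

For fixed $u$, the optimal $b$ is $\hat c-N(u)/A$. With (B1), this shows that $\|\hat u\|\le r$ for a constant $r$ with probability tending to one, and that $\hat b-\hat c=O_P(1/d)$. It also shows that the normalized training loss and $\mathcal L(\hat u)$ both equal $\min_{\mathcal W}\mathcal L+o_P(1)$.

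Finally, for bounded $u$,
$$\mathrm{mse}_{f_{b,w}}=\mathrm{mse}_\circ+(b-b_d)^2\,\mathbb E\|\tilde x\|^2+e(u)+O(|b-b_\infty|).$$
This proves part 3, and it gives $\hat T=T(\hat u)+o_P(1)$.

### 2. Gaussian sources outside a finite set

Fix $r$ and a bounded continuous function $\varphi$. Put $\mathcal B=\{u\in\mathcal W:\|u\|\le r\}$ and $\mathcal L_\varphi=\mathcal L+\varphi\circ T$. We use two properties on $\{\|u\|\le r\}$.

- *Equicontinuity.* The loss $\ell$ satisfies (A2) in $z$ and is Lipschitz in $q$. Hence $\mathcal L$ and $T$ are equicontinuous in $u$ and in the means, uniformly in $d$.
- *Truncation.* Up to an error $\varepsilon(1+|z|^2)$, the loss can be replaced by a bounded function with bounded derivatives of order at most three. This changes $\mathcal L$ by $O(\varepsilon)$. After the replacement, the bounded-differences inequality gives exponential concentration, with respect to the samples, of the minimum over any fixed set.

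For a set $I$ of $J$ sources, define $\mathcal L^I_\varphi$ by replacing all sources outside $I$ with Gaussians of the same variances, both in the samples and in $T$. Let
$$\mathcal B(I,\delta)=\{u\in\mathcal B:\ |u_i|\le\delta\text{ for all }i\notin I\}.$$
Let $E_I$ be the infimum of $\Phi+\varphi\circ T$ over the compact set of states with $\operatorname{Tr}q\le r^2$ whose atoms have the types of $I$.

**Lemma B.1.** *Fix $J$ and $\eta,\delta>0$. Uniformly over $|I|=J$, we have $|\min_{\mathcal B}\mathcal L_\varphi^I-E_I|\le\eta$ with probability at least $1-e^{-cd}$ for large $d$. Also, $\min_{\mathcal B(I,\delta)}\mathcal L_\varphi^I\le E_I+\eta$ with probability tending to one.*

*Proof.* Let $M_s$ have rows $(\bar\mu_{k,i})_k$, for $i\notin I$ of type $s$. Let $O_s$ be the polar factor of its restriction to the range of $\Gamma_s$. By Assumption II.1, $M_s-O_s\Gamma_s^{1/2}\to0$, and the rows of $O_s$ tend to zero uniformly. At a cost $o(1)$, we may assume that $M_s=O_s\Gamma_s^{1/2}$ and that the means vanish on $I$.

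Each $u\in\mathbb R^{p\times D}$ now defines a state. Its columns in $I$ are the atoms. Its other columns of type $s$ form a matrix $B_sO_s^\top+u_s^\perp$ with $u_s^\perp O_s=0$, and $Q_s=u_s^\perp u_s^{\perp\top}$. In this model $T(u)=T(\omega)$.

If $\kappa>1$, realize $\mathcal W$ as $\{u:uG=0\}$, with $G\in\mathbb R^{D\times(D-d)}$ standard Gaussian. Replace this condition by the penalty $\|uG\|^2/(2\varepsilon d)$. The singular values of $G$ are of order $\sqrt d$, outside an event of probability $e^{-cd}$. A penalized minimizer is thus within $O(\sqrt\varepsilon)$ of $\mathcal B$, and the minimum changes by $o_\varepsilon(1)$. If $\kappa=1$, no penalty is needed.

At fixed $\omega$, minimization over $u^\perp$ is the problem of Theorem A.1 with two families.

- The samples have density $\alpha$ and label $(k,\theta)$ from (3). Their potential is $-\ell\big(\theta+(\sum_s\sqrt{\gamma_{k,s}}\,z_{s,1},\sum_sz_{s,2});q\big)$.
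- The columns of $G$ have density $\kappa-1$ and label $\theta'\sim\mathcal N(0,q-\Pi_0(Q))$. Their potential is $-|\theta'+\sum_sz_{s,1}|^2/2\varepsilon$.

The first family contributes $-\alpha\mathbb Ef_0(\theta)$ to $\mathcal V$. By (A5), the second contributes $-(\kappa-1)\bar{\mathcal S}$, with every $\bar\chi_l$ replaced by $\bar\chi_l+\varepsilon I$. Let $\Phi_\varepsilon$ denote (4) with this replacement. The expected penalized minimum at fixed $\omega$ then tends to $\Phi_\varepsilon(\omega)+\varphi(T(\omega))$. In particular, $\Phi_\varepsilon$ is continuous, and (B1) gives
$$\Phi\ge\Phi_\varepsilon\ge\tfrac\lambda2\operatorname{Tr}q-C\sqrt{\operatorname{Tr}q}.\tag{B2}$$

The penalized minimum concentrates exponentially. For the samples this follows from truncation. For $G$ it follows from Gaussian concentration, since the minimum is $C_\varepsilon d^{-1/2}$-Lipschitz on $\{\|G\|_{\rm op}\le C\sqrt d\}$.

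A finite net of states and equicontinuity now give convergence of the overall penalized minimum to $\min(\Phi_\varepsilon+\varphi\circ T)$. As $\varepsilon\downarrow0$, we have $\Phi_\varepsilon\uparrow\Phi$. By compactness the minima increase to $E_I$, which proves the first claim.

For the second, rotate the samples and $G$ by independent Haar matrices acting, within each type and outside $I$, on the orthogonal complement of $O_s$. The law of the problem is unchanged. A minimizer is mapped to a minimizer whose parts $u_s^\perp$ are uniformly rotated. With probability tending to one, its columns outside $I$ all have norm at most $\delta$. ∎

### 3. Replacing the sources

**Lemma B.2.** *For every $\eta>0$ there is $\delta>0$ such that, for large $d$ and every $I$,*
$$\mathbb P\Big(\Big|\min_{\mathcal B(I,\delta)}\mathcal L_\varphi-\min_{\mathcal B(I,\delta)}\mathcal L_\varphi^I\Big|>\eta\Big)\le e^{-cd}.$$

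*Proof.* Condition on $F$ and truncate $\ell$. By concentration it suffices to compare expectations. On $\mathcal B(I,\delta)$ we have $\sum_{i\notin I}|u_i|^3\le\delta r^2$. Lindeberg's replacement for a single sample shows that the two versions of $e(u)$ differ by $o_\delta(1)$. We may thus use the same term $\varphi\circ T$ in both models.

Take an $\varepsilon$-net of $\mathcal B(I,\delta)$ with at most $e^{C_\varepsilon d}$ points. Replace the minimum by $-(\beta d)^{-1}\log\sum_{\rm net}e^{-\beta d\mathcal L_\varphi}$, at a cost $o_\varepsilon(1)+C_\varepsilon/\beta$.

One sample enters the logarithm through $\log\langle e^{-\beta\ell}\rangle$, where $\langle\cdot\rangle$ is the Gibbs measure without that sample. Since $\ell$ is now bounded with bounded derivatives,
$$\big|\partial_{\zeta_i}^3\log\langle e^{-\beta\ell}\rangle\big|\le C_\beta\langle|u_i|^3\rangle$$
for all values of the sample. Given the cluster, the original and Gaussian sources have the same first two moments. Replacing them one at a time therefore changes the expected logarithm by at most $C_\beta\delta r^2$ per sample.

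The total normalized cost is $O(C_\beta\delta)$. Choose the truncation, then $\varepsilon$, then $\beta$, then $\delta$. ∎

### 4. End of the proof

Given $\eta$, take $\delta$ from Lemma B.2 and any $J\ge r^2/\delta^2$. The sets $\mathcal B(I,\delta)$ with $|I|=J$ cover $\mathcal B$, and there are at most $D^J$ of them.

A union bound in the two lemmas gives $\min_{\mathcal B}\mathcal L_\varphi\ge\min_IE_I-2\eta$ with probability tending to one. The second claim of Lemma B.1 and Lemma B.2, for a single optimal $I$, give $\min_{\mathcal B}\mathcal L_\varphi\le\min_IE_I+2\eta$. Zero atoms can be added freely, so letting $J\to\infty$ and $\eta\to0$ yields
$$\min_{\mathcal B}\mathcal L_\varphi\ \longrightarrow\ \inf\big\{\Phi(\omega)+\varphi(T(\omega)):\operatorname{Tr}q\le r^2\big\}\quad\text{in probability}.\tag{B3}$$
For Gaussian sources, Lemma B.1 with $I=\emptyset$ gives (B3) without atoms.

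By (B2) and $\Phi(0)=0$, the value $E$ is finite, and the nested sets $\mathcal K_\eta$ are non-empty and compact. Taking $\varphi=0$ and $r$ large proves part 1.

Now take $\varphi=-\eta\min\{1,\operatorname{dist}(\cdot,\mathcal K_\eta)/\epsilon\}$. The right side of (B3) is still $E$. Hence, with probability tending to one, every $u\in\mathcal B$ satisfies
$$\mathcal L(u)\le E+\eta/2\quad\Longrightarrow\quad\operatorname{dist}(T(u),\mathcal K_\eta)<\epsilon.\tag{B4}$$
Applying this to $\hat u$ and letting $\eta,\epsilon\to0$ proves part 2. ∎

## Appendix C. Proofs of Corollaries II.4 and II.5

**Corollary II.4.** We first construct models (1) with Gaussian sources whose means and covariances approximate the given ones in norm, up to a rotation, to any prescribed accuracy.

In case (a), take $D=d$. Partition a small neighbourhood of the limiting support into finitely many small cells, each of positive mass and with null boundary. Round the eigenvalue tuples to one point per cell, and use the cells as types. Convergence of second moments gives Assumption II.1.

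In case (b), append a Gaussian block $G_0$ to form $G=(G_0,G_1,\dots,G_K)\in\mathbb R^{d\times D}$, with $\kappa$ large, and put $F=(GG^\top)^{-1/2}G$. The blocks are the types. In cluster $k$, give block $k$ variance $c_kD/d_k$ and all other blocks variance zero. Place delocalized means on block $0$, with $\kappa$ times the desired limiting Gram matrix.

The vectors $G_0\bar\mu_k/\sqrt D$ have a rotation-invariant joint law, are independent of $G_1,\dots,G_K$, and have the desired limiting Gram matrix. Since $\|GG^\top/D-I\|_{\rm op}=O(\kappa^{-1/2})$ with high probability, the approximation follows.

In both cases, couple the samples through $x=\mu_k+\Sigma_k^{1/2}g$. By (A2), the functions $\mathcal L$ and $T$ of the given mixture and of the $j$-th approximation differ on the ball by at most $\eta_j$, where $\eta_j\to0$. Appendix B.1 applies to the given mixture unchanged.

Thus the numbers $\inf\Phi_j$ form a Cauchy sequence, and their limit is the limiting training loss. A minimizer for the given mixture is an $O(\eta_j)$-minimizer for model $j$. Applying (B4) to that model and letting $j\to\infty$ gives part 2. ∎

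**Corollary II.5.** Expanding the untied risk gives the stated $\ell$, with $N(u)=\sum_\mu\sigma(h_1^\mu)^\top h_2^\mu$. Appendix B uses only that $\ell$ is continuous, has linear growth in $z$, is Lipschitz in $q$, and leads to (B1). All of these still hold.

Without a skip connection, the optimization over $b$ is omitted. That was the only use of $\Delta>0$. ∎

## Appendix D. Proofs of Propositions III.1 and III.2

**Proposition III.1.** A state is now a number $q\ge0$. After a rotation of $\mathbb R^2$,
$$\ell(h,g)=\tfrac q2\tanh^2h-\sqrt\Delta\,g\tanh h .$$
Let $z=(h,g)\sim\mathcal N(0,qI_2)$ and $f_\chi(z)=\inf_x\{\ell(z+x)+|x|^2/2\chi\}$. Then
$$\Phi_{\rm RS}(q)=\frac{\lambda q}2+\sup_{\chi>0}\Big\{\alpha\,\mathbb Ef_\chi(z)-\frac q{2\chi}\Big\}.$$

*Strict inequality at each $q>0$.* The braces tend to $-\infty$ as $\chi\to0$. They also do so as $\chi\to\infty$, because $\ell$ is unbounded below. The supremum is therefore attained at some $\chi$.

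The function $f=f_\chi$ is semiconcave. For almost every $z$ the minimizing $x$ is thus unique, and $\partial_\chi f=-|\nabla f|^2/2$. Stationarity gives $\alpha\mathbb E|\nabla f|^2=q/\chi^2$.

The scheme with $L=1$, this $\chi$, and exponent $y$ has value
$$-\frac\alpha y\log\mathbb Ee^{-yf}-\frac1{2y}\log\Big(1+\frac{yq}\chi\Big).$$
Its derivative at $y=0$ is
$$\frac{q^2}{4\chi^2}-\frac\alpha2\operatorname{Var}f=\frac\alpha2\Big(\frac q2\,\mathbb E|\nabla f|^2-\operatorname{Var}f\Big).$$
Since $f$ is even, its non-constant Hermite components have degree at least two. The last expression is therefore non-negative, and it vanishes only if $f$ is an even polynomial of degree at most two. This is impossible, since $f$ has linear growth and $\mathbb E|\nabla f|^2>0$. Hence $\Phi(q)>\Phi_{\rm RS}(q)$.

*Training loss.* Any displacement $x(z)$ with $\alpha\mathbb E|x|^2=q$ gives $\Phi_{\rm RS}(q)\le\lambda q/2+\alpha\mathbb E\ell(z+x)$. Shifting $g$ by a multiple of $\tanh h$ gives
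$$\Phi_{\rm RS}(q)\le q\big(\lambda/2-\sqrt{\alpha\Delta}+o(1)\big)\qquad(q\to0).$$
So $E_{\rm RS}:=\inf\Phi_{\rm RS}<0$ for $\lambda<2\sqrt{\alpha\Delta}$. The function $\Phi$ is continuous and coercive, so it attains its minimum. If it does so at $0$, then $E=0>E_{\rm RS}$. Otherwise the strict inequality above gives $E>E_{\rm RS}$.

*Test error.* Since $\ell\ge-|g|$, we have $\Phi_{\rm RS}(q)\ge\lambda q/2-C\sqrt q$. Thus $E_{\rm RS}\le E\le0$, and both tend to $0$ as $\lambda\to\infty$.

Both are concave in $\lambda$. At almost every $\lambda$, their minimizing sequences therefore converge, to $q(\lambda)=2E'(\lambda)$ and $q_{\rm RS}(\lambda)=2E'_{\rm RS}(\lambda)$ respectively. For $\lambda<2\sqrt{\alpha\Delta}$,
$$0<E(\lambda)-E_{\rm RS}(\lambda)=\frac12\int_\lambda^\infty\big(q_{\rm RS}(\lambda')-q(\lambda')\big)\,d\lambda' .$$
Hence $q<q_{\rm RS}$ on a set of positive measure. The excess error $e(q)=q\,\mathbb E\tanh^2(\sqrt q\,Z)$ is strictly increasing in $q$. Parts 2 and 3 of Theorem II.3 complete the proof. ∎

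**Proposition III.2.** Take $c=(1-\Delta)^{-1/2}$. A noisy source is then $X=\epsilon+\sqrt\Delta\,\xi$, with $\epsilon$ a uniform sign, and $b_\infty=c/(1+\Delta)$.

Put $a=1/\Delta$, so that $\tanh(aX)=\mathbb E[\epsilon\mid X]$. The state with one atom $a$ and $Q=0$ has excess error
$$e_0=a^2\,\mathbb E\tanh^2(aX)-2ac\,\mathbb E\Big(\tanh(aX)-\frac X{1+\Delta}\Big)^2 .$$
As $\Delta\uparrow1$, we have $a\to1$ and $c\to\infty$, while the last expectation has a positive limit. We can therefore fix $\Delta$ and $\lambda_0$ with $e_0+\lambda_0a^2=-3c_0<0$. At this state $f_0\le\ell$ and $\mathcal S_1=0$, so $2E/\alpha\le-3c_0$.

For $\alpha\ge1$, the constant in (B2) is $O(\alpha)$. Since $\lambda=\lambda_0\alpha$, near-minimizing states have $q$ bounded uniformly in $\alpha$. For these states, use $L=1$, $y_1\downarrow0$ and $\chi=\alpha^{-1/2}$ in (4). By (A2),
$$2\Phi(\omega)/\alpha\ge e(\omega)-o(1)\qquad(\alpha\to\infty),$$
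uniformly in $\omega$. Thus $e\le-2c_0$ on $\mathcal K$ for large $\alpha$, and Theorem II.3 gives the first claim.

For Gaussian data with covariance $c^2I$, the conditional mean $\mathbb E[x\mid\tilde x]$ is a multiple of $\tilde x$. The Bayes error is then $\mathrm{mse}_\circ$. ∎
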